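# Optimal Commitment in Random Two-Player Matrix Games: Exact Value, Support Size, and the Cost of Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Games with independent uniform payoffs are a common test bed for Stackelberg solvers. Krever, Černý, Blanchard and Kroer showed that in an $n\times n$ game of this kind, the leader's expected value falls short of $1$ by $\Theta(\sqrt{\log n}/n^{3/2})$, and that $O(\log n)$ actions suffice to reach this order. We determine the exact asymptotics. The rescaled shortfall converges to a Rayleigh law, and its mean is asymptotic to $\sqrt{\pi/(4\kappa)}\,\sqrt{\log n}/n^{3/2}$, where $\kappa\approx0.0381$ is an explicit integral. With high probability, the equilibrium strategy itself uses $(1+o(1))\log n/(16\kappa)$ actions. Below this size, the best $k$-sparse commitment has expected shortfall $\Theta(\sqrt k\,n^{-3/2+1/(2k)})$, and we identify the constant whenever $k\to\infty$. The results extend to rectangular games in which the leader has more actions than the follower.

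## 1 Introduction

Commitment to a mixed strategy is the basic model behind security games, and an optimal commitment can be computed by linear programming [5, 10]. Because realistic payoffs are hard to obtain, algorithms for this problem are often tested on random matrices. To interpret such tests, one needs to know how much the leader earns in a random game, how many actions the solution uses, and what is lost by allowing fewer. The last question is also relevant to algorithms for sparse commitment [1].

To our knowledge, the strongest previous answer is Theorem 1 of Krever, Černý, Blanchard and Kroer [8]. For $n\times n$ games with i.i.d. uniform payoffs in $[0,1]$, they prove that the best pure commitment has expected value $1-1/(n+1)$. They also prove that the optimal commitment and the best $O(\log n)$-sparse commitment both have expected value $1-\Theta(\sqrt{\log n}/n^{3/2})$. This leaves open the leading constant, the distribution of the value, all intermediate sparsity levels, and whether the equilibrium strategy is itself sparse.

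We address these four questions in Section 3. The proofs show that the optimal value is determined, to first order, by a single entry of the game: the one that maximizes an explicit weighted sum of the two players' payoffs. A commitment built around this entry is asymptotically optimal and can be found without solving a linear program.

Several ingredients come from earlier work. Putting almost all weight on one row and using a few others to steer the follower is the idea of [8]; our work is to find the optimal rows and weights and to prove a matching bound. The use of a large-deviation rate function to describe the convex hull of random points in a cube goes back to Dyer, Füredi and McDiarmid [7]. Lemma 3 uses a truncated likelihood ratio, as in Chatterjee and Diaconis's analysis of importance sampling [4].

## 2 Game Model and Solution Concepts

**Random normal-form games.** The leader has $n$ actions and the follower has $m\le n$. Their payoff matrices $A,B\in[0,1]^{n\times m}$ have independent uniform entries. We work with the losses $a_{ij}=1-A_{ij}$ and $b_{ij}=1-B_{ij}$, and write $a^j,b^j$ for the $j$-th columns. The leader's mixed strategies form the simplex $\Delta^n$.

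**Strong Stackelberg equilibrium (SSE).** Let $V(x)$ be the leader's payoff when the follower best responds to $x$ and breaks ties in the leader's favor. Let $x^*$ maximize $V$, and let $x^*(k)$ maximize it among strategies with at most $k$ actions. The *loss* $L_k=1-V(x^*(k))$ equals $\min_jL_k^j$, where
$$
L_k^j=\min\{x\cdot a^j:\ x\in\Delta^n,\ |\mathrm{supp}(x)|\le k,\ x\cdot b^j\le x\cdot b^l\text{ for all }l\}
$$
and $\min\emptyset=\infty$. We write $L=L_n=1-V(x^*)$.

**Tilted uniform distributions.** For $\theta\ge0$, let $Q_\theta$ be the law on $[0,1]$ with density $e^{-\theta u}/M(\theta)$. Its normalizing constant and its mean are
$$
M(\theta)=\frac{1-e^{-\theta}}{\theta},\qquad \mu(\theta)=\frac1\theta-\frac1{e^\theta-1},
$$
with $M(0)=1$ and $\mu(0)=1/2$. Let $\theta(z)$ be the inverse of the decreasing function $\mu$, extended by $\theta(z)=0$ for $z\ge1/2$. For $z>0$ define
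$$
I(z)=\max_{\theta\ge0}\{-\theta z-\log M(\theta)\}.
$$
The maximum is attained at $\theta(z)$. Hence $I'(z)=-\theta(z)$, and $I$ vanishes on $[1/2,\infty)$. The constant in our results is
$$
\kappa=\int_0^{1/2}zI(z)\,dz=\frac12\int_0^{1/2}z^2\theta(z)\,dz=\frac16\int_0^\infty\Big(\frac1\theta-\frac1{e^\theta-1}\Big)^3d\theta\approx0.0381 .
$$

**Asymptotic conventions.** Logarithms are natural. Limits are taken as $m\to\infty$, with $n=n(m)\ge m$ arbitrary. We write w.h.p. for "with probability tending to one", and $o_P,O_P$ for orders in probability. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless a subscript indicates otherwise.

## 3 Optimal Commitment in Random Games

The structure of a random game depends strongly on the solution concept. General-sum games with uniform payoffs typically have a Nash equilibrium on two actions per player [2]. In square Gaussian zero-sum games, the value fluctuates on the scale $1/n$ [6]. For commitment, Letchford, Korzhyk and Conitzer [9] study the leader's average gain in random games. Bulinski, White and Nguyen [3] show that the optimal commitment is almost surely unique. We now describe its value and size.

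**The leader's value.** For real $k>0$ let
$$
\Phi_k(\lambda)=\int_0^kI\big(\sqrt{2u/\lambda}\big)\,du=\lambda\int_0^{\sqrt{2k/\lambda}}zI(z)\,dz .
$$
This function of $\lambda$ increases continuously and strictly from $0$ to $\infty$. Define $\lambda_k$, $t_k$ and $k_*$ by
$$
\Phi_k(\lambda_k)=\tfrac12\log m,\qquad t_k=\frac1n\sqrt{\frac{2\lambda_k}{m}},\qquad k_*=\frac{\log m}{16\kappa}.
$$
Let $\mathcal R$ be a Rayleigh variable, with $\mathbb P[\mathcal R>s]=e^{-s^2}$.

**Theorem 1.** *Let $A,B$ be $n\times m$ matrices with i.i.d. uniform entries, where $n\ge m$.*

*(i) The SSE satisfies $n\sqrt{\kappa m/\log m}\,(1-V(x^*))\to\mathcal R$ in distribution, and*
$$
1-\mathbb E[V(x^*)]\sim\sqrt{\frac{\pi}{4\kappa}}\,\frac{\sqrt{\log m}}{n\sqrt m},\qquad\text{where }\sqrt{\frac{\pi}{4\kappa}}\approx4.54 .
$$

*(ii) For all $m\ge C$ and all $1\le k\le n$, with $\bar k=\min(k,k_*)$,*
$$
c\,\frac{\sqrt{\bar k}\,m^{1/(2\bar k)}}{n\sqrt m}\le1-\mathbb E[V(x^*(k))]\le C\,\frac{\sqrt{\bar k}\,m^{1/(2\bar k)}}{n\sqrt m}.
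$$

*(iii) If $k\to\infty$ at any rate, then $L_k/t_k\to\mathcal R$ in distribution and $\mathbb E[L_k]\sim\frac{\sqrt\pi}2t_k$. If in addition $k=o(\log m)$, this reads*
$$
\mathbb E[L_k]\sim\sqrt{\pi ek}\;\frac{m^{1/(2k)}}{n\sqrt m}.
$$

*(iv) If $k\to\infty$, the explicit $k$-sparse strategy $\hat x_k$ of Appendix A.2 satisfies $(1-V(\hat x_k))/L_k\to1$ in probability.*

The proof is in Appendix A.2. For $m=n$, part (i) replaces the two-sided bound of [8] by an asymptotic equality. Part (ii) connects the two cases treated there: the loss has order $n^{-1}$ with one action, $n^{-5/4}$ with two, $n^{-4/3}$ with three, and so on. It also shows that logarithmic support, which was known to suffice for a constant-factor approximation of the optimal loss, is necessary.

Given $\lambda_k$, computing $\hat x_k$ takes $O(nm)$ arithmetic operations and $O(\log m)$ evaluations of $\theta(\cdot)$. The upper bounds on the loss come from strategies with a unique best response, so they do not depend on the tie-breaking rule.

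**The support of the equilibrium.** A good sparse approximation does not imply that the exact optimum is sparse, since the optimum could give tiny weights to many further actions. The next theorem determines its size.

**Theorem 2.** *In the same model, for every $\varepsilon>0$, w.h.p. every SSE strategy $x^*$ satisfies*
$$
\left|\frac{|\mathrm{supp}(x^*)|}{\log m}-\frac1{16\kappa}\right|\le\varepsilon,\qquad\text{where }\frac1{16\kappa}\approx1.64 .
$$

The proof is in Appendix A.3. To first order, the support size depends only on the number of follower actions. Giving the leader more actions reduces the loss but does not enlarge the support.

## 4 Conclusion

In a large uniform game, the leader's optimal commitment uses about $1.64\log m$ actions and loses about $4.54\sqrt{\log m}/(n\sqrt m)$ on average. A simple explicit rule matches this loss to first order. These results sharpen the warning in [8] about random benchmarks: on such instances, even a $(1+o(1))$-approximation of the optimal loss requires no general-purpose solver.

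**Limitations.** For fixed $k\ge2$ we obtain the order of the loss but not its constant. We give no convergence rates, and the constants should not be read as predictions for small games. We do not treat other payoff distributions or the case $m>n$.

## A Proofs

Throughout, $m$ is assumed to be sufficiently large.

### A.1 Preliminary estimates

For $z<1/2$ and $\theta=\theta(z)$ we have $z\theta=1-\theta/(e^\theta-1)$. Thus $z\theta(z)$ is nonincreasing, lies in $[0,1]$, is positive for $z<1/2$, and tends to $1$ as $z\to0$. Since $I'=-\theta$,
$$
I(z)\le I(\gamma z)\le I(z)+\log(1/\gamma)\qquad(0<\gamma\le1).\tag{1}
$$
We also have
$$
\log\frac1{ez}\le I(z)\le\log_+\frac1{2z}.\tag{2}
$$
The left inequality follows by taking $\theta=1/z$ and using $M(\theta)\le1/\theta$. The right one follows from (1) and $I(1/2)=0$. The gap in the left inequality tends to $0$ as $z\to0$, because $z\theta(z)\to1$.

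Finally, if $U\sim Q_\theta$, then
$$
\theta^2\,\mathrm{Var}(U)\le1,\qquad \mathbb E[U^2]\le C\mu(\theta)^2.\tag{3}
$$
Indeed, $\mathrm{Var}(U)=-\mu'(\theta)\le\min(1,\theta^{-2})$ and $\mu(\theta)\ge c\min(1,\theta^{-1})$.

**Lemma 1.** *The function $k\mapsto\lambda_k$ is nonincreasing, and the following hold.*

*(a) For $k\ge k_*$, $\lambda_k=\lambda_*:=8k_*$. For $\rho\in(0,1)$, the ratio $\lambda_{\rho k_*}/\lambda_*$ depends only on $\rho$ and exceeds $1$.*

*(b) For all $k>0$, $\lambda_k\le2ekm^{1/k}$. For $k\le\lceil k_*\rceil$, $\lambda_k\ge ckm^{1/k}$.*

*(c) If $k=o(\log m)$, then $\lambda_k\sim2ekm^{1/k}$.*

*Proof.* Monotonicity holds because $\Phi_k$ is nondecreasing in $k$. We have $\Phi_k(\lambda)\le\kappa\lambda$, with equality exactly when $\lambda\le8k$. Also $\Phi_{\gamma k}(\gamma\lambda)=\gamma\Phi_k(\lambda)$. These two facts give (a).

Integrating (2) gives
$$
\frac k2\log\frac{\lambda}{2ek}\le\Phi_k(\lambda)\le\frac k2\log\frac{e\lambda}{8k},\tag{4}
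$$
where the right inequality requires $\lambda\ge8k$. This proves (b), since $\lambda_k\ge8k$ for $k\le k_*$; the range $k_*\le k\le\lceil k_*\rceil$ follows from (a). In (c) we have $k/\lambda_k\to0$, so at $\lambda=\lambda_k$ the left inequality in (4) is tight up to $o(k)$. ∎

In particular, $\lambda_*\le\lambda_k\le4e\sqrt m$ for all $k\ge2$.

Given $\lambda>0$, we always write $\sigma=n/\lambda$. The *$\lambda$-score* of entry $(i,j)$ is $a_{ij}+b_{ij}/\sigma$. Let $Z_j(\lambda)$ be the least score in column $j$, and let $Z(\lambda)=\min_jZ_j(\lambda)$.

A score is at most $t$ with probability at most $\sigma t^2/2$, with equality if $t\le1$ and $\sigma t\le1$. For $t=st_k$,
$$
nm\cdot\frac{\sigma t^2}{2}=\frac{s^2\lambda_k}{\lambda}.\tag{5}
$$
The scores are independent, so for any sequence $k\ge2$,
$$
Z(\lambda_k)/t_k\to\mathcal R\quad\text{in distribution}.\tag{6}
$$

### A.2 Proof of Theorem 1

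We compare $L_k$ with $Z(\lambda_k)$, beginning with the upper bound on the loss.

**Constructing the strategy.** Fix $2\le k\le n$, $\lambda\le n$ and an entry $(i,j)$. For $r\ne i$ put $z_r=b_{rj}+\sigma a_{rj}$, and let $S$ consist of the $k-1$ rows with smallest $z_r$. Define
$$
x_r=\theta(z_r)\quad(r\in S),\qquad x_i=\frac{1+\sigma\sum_{r\in S}x_ra_{rj}}{b_{ij}},
$$
and set the other coordinates to zero. Let $x(k,\lambda)=x/\|x\|_1$ be the resulting strategy when $(i,j)$ is the entry of least $\lambda$-score.

For $k\le\lceil k_*\rceil$ we set $\hat x_k=x(k,(1+k^{-1/4})\lambda_k)$. For larger $k$ we set $\hat x_k=\hat x_{\lceil k_*\rceil}$.

**Lemma 2.** *(a) If $k\to\infty$, then w.h.p. $1-V(\hat x_k)\le(1+o(1))Z(\lambda_k)$.*

*(b) For all $2\le k\le n$ and $s>0$, $\mathbb P[L_k>st_k]\le Cs^{-5/4}$.*

*Proof.* By Lemma 1(a) we may assume $k\le\lceil k_*\rceil$.

**The follower's response.** Fix $(i,j)$ and put $T=\sum_{r\in S}I(z_r)$. By construction,
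$$
x\cdot a^j\le x_i(a_{ij}+b_{ij}/\sigma),\qquad x\cdot b^j=1+\sum_{r\in S}\theta(z_r)z_r .
$$
So if $j$ is the unique best response to $x/\|x\|_1$, the loss is at most the score of $(i,j)$. Conditionally on column $j$, Chernoff's bound gives, for each $l\neq j$,
$$
\mathbb P[x\cdot b^l\le x\cdot b^j]\le e^{x\cdot b^j}M(x_i)\prod_{r\in S}M(x_r)=eM(x_i)e^{-T}\le e\,b_{ij}e^{-T}.
$$

Fix $t>0$ and let $N=nm\sigma t^2/2$. If the score of $(i,j)$ is at most $t$, then $mb_{ij}\le m\sigma t=\sqrt{2Nm/\lambda}$. Moreover, $T$ is independent of $(a_{ij},b_{ij})$. A union bound over $l$, and then over $(i,j)$, gives
$$
\mathbb P\big[Z(\lambda)\le t,\ 1-V(x(k,\lambda))>Z(\lambda)\big]\le N\,\mathbb E\min\Big\{1,\ e\sqrt{2Nm/\lambda}\;e^{-T}\Big\}.\tag{7}
$$

Since $\sigma\ge1$, we have $\mathbb P[z_r\le z]=z^2/(2\sigma)$ for $z\le1$. As $I$ vanishes beyond $1/2$, we can write
$$
T=\sum_{h=1}^{k-1}I\big(\sqrt{2nW_h/\lambda}\big),
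$$
where $W_h\sim\mathrm{Beta}(h,n-h)$ are the order statistics of $n-1$ independent uniform variables.

**Part (a).** Take $\lambda=(1+k^{-1/4})\lambda_k$. By (1),
$$
I\big(\sqrt{2nW_h/\lambda}\big)\ge I\big(\sqrt{2h/\lambda}\big)-\tfrac12|nW_h/h-1| .
$$
The variable $nW_h/h$ has mean $1$ and variance at most $1/h$. Summing over $h$ and using (4),
$$
T\ge\Phi_k(\lambda)-\Phi_1(\lambda)-O_P(\sqrt k)\ge\Phi_k(\lambda)-\tfrac12\log\lambda-O_P(\sqrt k).
$$
For $\lambda'\ge\lambda_k\ge4k$, writing $z=\sqrt{2u/\lambda'}$, we have
$$
\lambda'\Phi_k'(\lambda')=\frac12\int_0^kz\theta(z)\,du\ge ck,
$$
because $z\le1/4$ when $u\le k/8$. Hence $\Phi_k(\lambda)\ge\frac12\log m+ck^{3/4}$, and so $\sqrt{m/\lambda}\,e^{-T}\to0$ in probability.

For $t=st_k$ with $s$ fixed, $N\le s^2$, so the right side of (7) tends to $0$. Since $Z(\lambda)\le(1+k^{-1/4})Z(\lambda_k)=O_P(t_k)$, part (a) follows.

**Part (b).** We may assume that $s$ exceeds a large constant. First suppose $t=st_k\le1/n$, and take $\lambda=s^{9/5}\lambda_k$. Then $\lambda\le s^2\lambda_k\le m/2$, $\sigma t\le1$, and $N=s^{1/5}$.

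Put $d=k-1$. By (2), $e^{-T}\le(2e^2nW_d/\lambda)^{d/2}$. Also
$$
\mathbb E[W_d^d]=\prod_{h=0}^{d-1}\frac{d+h}{n+h}\le(2d/n)^d .
$$
Jensen's inequality and Lemma 1(b) now give
$$
\sqrt{m/\lambda}\;\mathbb E[e^{-T}]\le\Big(\frac{4e^2km^{1/k}}{\lambda}\Big)^{k/2}\le(Cs^{-9/5})^{k/2}\le Cs^{-9/5}.
$$
By (7), $\mathbb P[L_k>t]\le e^{-N}+CN^{3/2}s^{-9/5}\le Cs^{-3/2}$.

Now suppose $t>1/n$. As observed in [8], the losses of the $n$ pure strategies are independent and uniform. Hence $\mathbb P[L_k>t]\le e^{-nt}$. Combining this with the bound just proved at threshold $1/n$,
$$
\mathbb P[L_k>t]\le\min\{C(nt_k)^{3/2},e^{-nt}\}\le C(nt_k)^{5/4}e^{-nt/6}\le Cs^{-5/4}.\qquad∎
$$

For the lower bound on the loss, we must exclude all weightings of a set of rows at once. We do so by finding a mixture of competing columns that the follower prefers in every one of those rows.

**Lemma 3.** *Let $\epsilon\in(0,1]$ and let $q\ge1$ be an integer. For every $d,N\ge1$, every $y\in(0,\infty)^d$, and independent uniform points $U^1,\dots,U^N\in[0,1]^d$,*
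$$
\mathbb P\big[\exists x\in\Delta^d:\ x\cdot U^l\ge x\cdot y\text{ for all }l\big]\le\Big(\frac{C_{\epsilon,q}}{N}\prod_{r=1}^de^{I(y_r)+\epsilon}\Big)^q .
$$

*Proof.* Put $\beta=e^{-\epsilon/2}$ and $\eta=(1-\beta)/2$. Let $Q=\bigotimes_rQ_{\theta(\beta y_r)}$, with density $f$. Under $Q$, coordinate $r$ has mean at most $\beta y_r$. The variable $\log f$ has mean $\sum_rI(\beta y_r)$ and, by (3), variance at most $d$. Set
$$
H=\sum_rI(y_r)+\epsilon d/2+\sqrt{d/\eta},\qquad w=f\,\mathbf 1[f\le e^H].
$$
By (1) and Chebyshev's inequality, $Q(f>e^H)\le\eta$. For a uniform point $U$, it follows that
$$
\mathbb E[w(U)(U_r-y_r)]\le\beta y_r-(1-\eta)y_r=-\eta y_r .
$$
By (3),
$$
\mathbb E[w(U)^2(U_r-y_r)^2]\le e^H\,\mathbb E_Q[(U_r-y_r)^2]\le Ce^Hy_r^2 .
$$
Apply Chebyshev's inequality to each coordinate. Except with probability $Cde^H/(\eta^2N)$,
$$
\sum_lw(U^l)(U^l_r-y_r)<0\quad\text{for every }r .
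$$
In that case no $x$ as in the statement exists. Since $de^{\sqrt{d/\eta}}\le C_\epsilon e^{\epsilon d/2}$, this proves the case $q=1$.

For general $q$, apply this case to $q$ disjoint groups of $\lfloor N/q\rfloor$ points. If $N<q$, the claim is trivial once $C_{\epsilon,q}\ge q$. ∎

The next lemma says that a column with small loss must contain an entry with small score. Let $\mathcal E(s,u)$ be the event that some column $j$ satisfies $L_k^j\le st_k<Z_j(u\lambda_k)$.

**Lemma 4.** *There is a universal $u_0\in(0,1/2)$ such that the following hold for each fixed $s>0$.*

*(a) For all large $m$ and all $2\le k\le n$,*
$$
\mathbb P[\mathcal E(s,u_0)]\le Cs^{1.1}2^{-0.45k}+Csm^{-0.14}.
$$

*(b) If $k\to\infty$, then $\mathbb P[\mathcal E(s,1-\delta)]\to0$ for every fixed $\delta\in(0,1/2)$.*

*Proof.* Let $t=st_k$. Then $nt\le Csm^{-1/4}\le1$. Define
$$
\Lambda_j=\max_r\frac{n(t-a_{rj})}{b_{rj}},
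$$
so that $Z_j(\lambda)>t$ exactly when $\Lambda_j<\lambda$. If $L_k^j\le t$, some entry of $a^j$ is at most $t$, and hence $\Lambda_j>0$ almost surely.

Parametrize an entry with $a<t$ by $a=t(1-v)$ and $b=ntv/\lambda$, where $0<v\le1$ and $\lambda\ge ntv$. The Jacobian is $nt^2v/\lambda^2$. Given that entry $(1,1)$ has parameters $(\lambda,v)$, let $\Pi(\lambda,v)$ be the conditional probability that it attains $\Lambda_1$ and that $L_k^1\le t$. A union bound over entries gives
$$
\mathbb P[\mathcal E(s,u)]\le n^2mt^2\int_0^1\int_{ntv\le\lambda\le u\lambda_k}\Pi(\lambda,v)\,\frac{v}{\lambda^2}\,d\lambda\,dv .\tag{8}
$$
We will use the identities $n^2mt^2=2s^2\lambda_k$ and $mnt=s\sqrt{2m\lambda_k}$.

**A bound over all supports.** Fix $\epsilon\in(0,1]$, $p\in(0,1)$ and an integer $q\ge3$. Define
$$
\phi(w)=\frac{(1+e^{q(w+\epsilon)})^{p/q}-1}{p},\qquad G(\tau)=\int_0^2\phi(I(z)-\tau)\,z\,dz .
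$$
We claim that for every $\tau\ge0$,
$$
\Pi(\lambda,v)\le C_{\epsilon,p,q}\left(\frac{\lambda\,e^{(k-1)\tau+\lambda G(\tau)}}{mnt\,v}\right)^p.\tag{9}
$$

Condition on column $1$, and in this proof put $z_r=b_{r1}+\sigma(a_{r1}-t)$. If row $1$ attains $\Lambda_1$, then $z_1=0$, and almost surely $z_r>0$ for $r\ge2$. Let $\beta=e^{-\epsilon/2}>1/2$ and $y=\beta z+(1-\beta)b^1$. A strategy $x$ witnessing $L_k^1\le t$ satisfies
$$
x\cdot y\le x\cdot b^1\le x\cdot b^l\quad\text{for all }l .
$$

Rows with $z_r>2$ have $y_r>1\ge b_{rl}$. Deleting them from $x$ therefore preserves the inequalities $x\cdot(b^l-y)\ge0$ and leaves a nonzero vector. This vector is supported on $\{1\}\cup S$ for some $S\subseteq\{r\ge2:0<z_r\le2\}$ with $|S|\le k-1$.

By (1) and (2), $I(y_r)\le I(z_r)+\epsilon/2$ for $r\ge2$, and $e^{I(y_1)}\le C_\epsilon/b_{11}$. Apply Lemma 3 with parameter $\epsilon/2$ to the other $m-1$ columns, once for each $S$. The conditional probability that $L_k^1\le t$ is at most
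$$
\sum_S\Big(\frac{C_{\epsilon,q}}{mb_{11}}\Big)^q\prod_{r\in S}e^{q(I(z_r)+\epsilon)}\le\Big(\frac{C_{\epsilon,q}\,e^{(k-1)\tau}}{mb_{11}}\Big)^q\prod_{r\ge2:\ 0<z_r\le2}\big(1+e^{q(I(z_r)+\epsilon-\tau)}\big).
$$
A probability bounded by $X$ is also bounded by $X^{p/q}$. We raise the last bound to this power and average over rows $2,\dots,n$ of column $1$.

The variables $z_r$, $r\ge2$, are independent, with density at $z>0$ at most $(z+\sigma t)/\sigma\le(\lambda z+1)/n$. So the product, raised to the power $p/q$, has expectation at most
$$
\exp\Big(p\int_0^2\phi(I(z)-\tau)(\lambda z+1)\,dz\Big)\le C_{\epsilon,p,q}\,e^{p\lambda G(\tau)} .
$$
Here we used $p\phi(I(z)-\tau)\le Cz^{-p}$, which is integrable on $(0,2]$. This proves (9).

**Estimates on $G$.** Let $G_0(\tau)=\int_0^2(I(z)-\tau)_+\,z\,dz$. By (2), $I(z)\ge\tau+1$ for $z\le e^{-\tau-2}$, so
$$
G_0(\tau)\ge ce^{-2\tau}.
$$
Let $\psi(w)=\min(e^{3w/2},e^{5w/2})$. Since $e^{I(z)}\le2/z$ on $(0,2]$,
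$$
\int_0^2\psi(I(z)-\tau)\,z\,dz\le\int_0^\infty\psi\Big(\log\frac{2e^{-\tau}}z\Big)z\,dz=Ce^{-2\tau}.
$$
Using $(X^p-1)/p\le X-1$ for $X\ge1$, together with $q\ge3$, we get
$$
\phi(w)\le(1+e^{3(w+1)})^{1/3}-1\le C\min(e^w,e^{3w}).
$$
Hence $\phi\le C\psi$ and $G(\tau)\le Ce^{-2\tau}$.

If $\epsilon=p=1/q$ and $q\to\infty$, then $\phi(w)\to w_+$ locally uniformly. The last display controls both tails, so $\sup_w|\phi(w)-w_+|/\psi(w)\to0$. Thus for every $\delta>0$ there are parameters, depending only on $\delta$, for which
$$
G(\tau)\le(1+\delta)G_0(\tau)\quad\text{for all }\tau\ge0.\tag{10}
$$

**Part (a).** Use (9) with $\epsilon=1$, $p=0.9$ and $q=3$. We split the integral (8) at $\lambda=k$.

For $\lambda\ge k$, take $e^{2\tau}=\lambda/k$, so that $\lambda G(\tau)\le Ck$. Since $km^{1/k}\ge\lambda_k/(2e)$,
$$
\frac{\lambda e^{(k-1)\tau+\lambda G(\tau)}}{mnt}\le\frac{\sqrt{k\lambda}\,(C\lambda/k)^{k/2}}{s\sqrt{2m\lambda_k}}\le\frac1s\Big(\frac{C_1\lambda}{\lambda_k}\Big)^{(k+1)/2}
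$$
for a universal $C_1\ge2$. If $u_0\le1/(2C_1)$, this range contributes at most
$$
Cs^{1.1}\int_0^{u_0}(C_1u)^{0.45(k+1)}u^{-2}\,du\le Cs^{1.1}2^{-0.45k}.
$$
The integral converges because $0.45(k+1)\ge1.35$.

For $\lambda\le\min(k,u_0\lambda_k)$, take $\tau=0$, and let $c_1=0.01/G(0)$. For a small enough universal $u_0$, every such $\lambda$ is at most $c_1\log m$. This is clear if $k\le c_1\log m$. Otherwise it follows from $\lambda_k\le\lambda_{c_1\log m}\le C\log m$. So $e^{\lambda G(0)}\le m^{0.01}$, and this range contributes at most
$$
Cn^2mt^2\,m^{0.01}(mnt)^{-0.9}\int_0^1v^{0.1}\int_{ntv}^\infty\lambda^{-1.1}\,d\lambda\,dv\le Cm^{0.11}nt\le Csm^{-0.14}.
$$

**Part (b).** The range $\lambda\le u_0\lambda_k$ contributes $o(1)$ to (8), as just shown. For $u_0\lambda_k\le\lambda\le(1-\delta)\lambda_k$, choose parameters satisfying (10) and take $\tau=I(\sqrt{2k/\lambda_k})$. Since $I$ is nonincreasing,
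$$
k\tau+\lambda_kG_0(\tau)=\Phi_k(\lambda_k)=\tfrac12\log m .
$$
Also $\lambda G(\tau)\le(1-\delta^2)\lambda_kG_0(\tau)$. With $X=\lambda_ke^{-2\tau}$, we obtain
$$
\frac{\lambda e^{(k-1)\tau+\lambda G(\tau)}}{mnt}\le\frac1s\sqrt X\,e^{-c\delta^2X}.
$$
By (2), $X\ge\min(\lambda_k,8k)\to\infty$. So (9) gives $v\,\Pi(\lambda,v)\to0$ uniformly on this range. Since
$$
n^2mt^2\int_{u_0\lambda_k}^\infty\lambda^{-2}\,d\lambda=2s^2/u_0,
$$
its contribution to (8) also tends to $0$. ∎

**Combining the bounds.** For $k\ge2$, Lemma 2(b) gives $\mathbb E[L_k]\le Ct_k$. Lemma 4(a) and (5) give
$$
\mathbb P[L_k\le st_k]\le s^2/u_0+Cs^{1.1}+Cs,
$$
which is at most $1/2$ for a small universal $s$. So $\mathbb E[L_k]\ge ct_k$. Together with Lemma 1 and $\mathbb E[L_1]=1/(n+1)$, this proves part (ii).

Now let $k\to\infty$, and fix $\delta\in(0,1/2)$ and $K>0$. Apply Lemma 4(b) to the finitely many positive multiples $s$ of $\delta$ with $s\le K+\delta$. W.h.p., if $L_k\le Kt_k$, then every column $j$ attaining $L_k$ satisfies
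$$
(1-\delta)Z_j(\lambda_k)\le Z_j((1-\delta)\lambda_k)\le L_k+\delta t_k .
$$
Since $L_k=O_P(t_k)$ and $\delta,K$ are arbitrary, $Z_j(\lambda_k)\le L_k+o_P(t_k)$ for all such $j$. With Lemma 2(a), this gives
$$
Z(\lambda_k)\le Z_j(\lambda_k)\le L_k+o_P(t_k)\le1-V(\hat x_k)+o_P(t_k)\le Z(\lambda_k)+o_P(t_k).\tag{11}
$$

By (6), this proves the limit law in (iii), and also part (iv) because $\mathcal R>0$ almost surely. Lemma 2(b) makes $L_k/t_k$ uniformly integrable, so its mean tends to $\mathbb E[\mathcal R]=\sqrt\pi/2$. Lemma 1(c) gives the last formula in (iii). Part (i) is the case $k=n$, where $\lambda_n=\lambda_*=\log m/(2\kappa)$. ∎

### A.3 Proof of Theorem 2

Write $t_*=t_n$ and $\ell=\log m$. The expected number of entries with $a_{ij}\le st_*$ and $\lambda_*b_{ij}/n\le\eta t_*$ is at most $2s\eta$. Hence, for any entry $(i,j)$ chosen as a function of the game,
$$
a_{ij}=O_P(t_*)\quad\Longrightarrow\quad\frac{\lambda_*b_{ij}}{nt_*}\text{ is bounded away from }0\text{ in probability}.\tag{12}
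$$

**Lower bound on the support.** Fix $\rho\in(0,1)$ and let $k=\lfloor\rho k_*\rfloor$. By Lemma 1, $(1+c_\rho)\lambda_*\le\lambda_k\le C_\rho\lambda_*$. If $(i,j)$ attains $Z(\lambda_k)$, then
$$
Z(\lambda_k)\ge Z(\lambda_*)+c_\rho\lambda_*b_{ij}/n .
$$
By (11) and (12), $L_k>L$ w.h.p. So every SSE strategy uses more than $k$ actions.

The upper bound uses the dual of the leader's linear program. A dual solution is a mixture of competing columns, and the next lemma shows that the relevant coordinates of this mixture are essentially forced.

**Lemma 5.** *Let $\lambda\sim\lambda_*$ be deterministic and fix an entry $(i,j)$. Put $z_r=b_{rj}+\sigma a_{rj}$ and $R=\{r\ne i:z_r\le2\}$. For every $\varepsilon>0$, the following holds w.h.p. Every convex combination $\bar b$ of the columns $b^l$, $l\ne j$, such that*
$$
\bar b_i\le m^{-1/2}\qquad\text{and}\qquad\bar b_r\le z_r\quad(r\in R)
$$
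*satisfies $\sum_{r\in R}(\bar b_r-\min(z_r,1/2))^2\le\varepsilon\ell$.*

*Proof.* Let $R_0=\{r\ne i:1/8\le z_r\le3/8\}$. The density of $z_r$ is at most $\lambda z/n$, with equality on $[0,1]$. By Chebyshev's inequality, w.h.p.
$$
|R|\le C\ell,\qquad|R_0|\ge c\ell,\qquad\sum_{r\in R}I(z_r)=(1+o(1))\kappa\lambda=(\tfrac12+o(1))\ell .
$$
Condition on a column $j$ with these properties.

On the coordinates $\{i\}\cup R$, let $Q=Q_{\sqrt m}\otimes\bigotimes_{r\in R}Q_{\theta(z_r)}$, with density $f$. The function $g=\log(f/m)$ is affine. Since $-\log M(\sqrt m)=\ell/2+o(1)$,
$$
g(u)=-\sqrt m\,u_i+\sum_{r\in R}\theta(z_r)(z_r-u_r)+o(\ell),\tag{13}
$$
where the last term does not depend on $u$. For a uniform point $U$, any measurable set $E$ and any real $h$,
$$
m\,\mathbb P[U\in E,\ g(U)\ge h]\le e^{-h}Q(E).\tag{14}
$$
The analogous bound holds for two independent points that both satisfy $g\ge h$, with $m^2$, $e^{-2h}$ and $Q\otimes Q$.

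**Competitive columns are nearly orthogonal.** Fix a small $\eta>0$. By (14), w.h.p. $g(b^l)\le\eta^6\ell$ for all $l\ne j$. Call $l\ne j$ *competitive* if $g(b^l)\ge-\eta^3\ell$, and set
$$
\xi^l=(b_{rl}-\min(z_r,1/2))_{r\in R}.
$$
Under $Q$, these coordinates are independent, centered and bounded by $1$ in absolute value. On $R_0$ their variances are at least $c$.

We claim that w.h.p., for all competitive $l$ and all competitive $l'\ne l$,
$$
\|\xi^l\|_{R_0}^2\ge c\ell,\qquad|\langle\xi^l,\xi^{l'}\rangle_{R_0}|\le\eta\ell,\qquad|\langle\xi^l,\xi^{l'}\rangle_R|\le\eta\ell .\tag{15}
$$
Here subscripts indicate the coordinates used. By Hoeffding's inequality, each condition fails under $Q$ or $Q\otimes Q$ with probability at most $2e^{-c\eta^2\ell}$. By (14), the expected number of violations is at most $Ce^{2\eta^3\ell-c\eta^2\ell}$. This tends to $0$ for small $\eta$, proving the claim.

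**The mixture is spread out.** Let $\bar b=\sum_l\omega_lb^l$ satisfy the hypotheses. By (13) and because $g$ is affine,
$$
\sum_{r\in R}\theta(z_r)(z_r-\bar b_r)-\eta^6\ell\le g(\bar b)=\sum_l\omega_lg(b^l)\le\eta^6\ell .
$$
Every term of the sum on the left is nonnegative. This has two consequences.

First, $g(\bar b)\ge-\eta^6\ell$, so the noncompetitive columns have total weight at most $2\eta^3$. Second, $\theta(z_r)\ge c$ on $R_0$, so $\bar\xi=\sum_l\omega_l\xi^l$ satisfies
$$
\|\bar\xi\|^2_{R_0}\le\sum_{r\in R_0}(z_r-\bar b_r)\le C\eta^6\ell .
$$

Let $\xi'=\sum\omega_l\xi^l$ and $\Omega=\sum\omega_l^2$, with both sums over competitive columns. Then $\|\bar\xi-\xi'\|_R^2\le C\eta^6\ell$. By (15),
$$
c\ell\,\Omega-\eta\ell\le\|\xi'\|^2_{R_0}\le C\eta^6\ell,
$$
so $\Omega\le C\eta$. Using (15) again, $\|\xi'\|_R^2\le|R|\,\Omega+\eta\ell\le C\eta\ell$. Hence $\|\bar\xi\|_R^2\le C\eta\ell$, and it remains to choose $\eta$ small enough. ∎

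**Upper bound on the support.** Let $x^*$ be an SSE strategy with follower response $j$, and let row $i$ attain $Z_j(\lambda_*)$. By (11) and (12),
$$
L-a_{ij}=(1+o_P(1))\lambda_*b_{ij}/n .
$$
So there is a deterministic $\lambda\sim\lambda_*$ such that, with $\sigma=n/\lambda$, w.h.p.
$$
L-a_{ij}\ge b_{ij}/\sigma>0 .\tag{16}
$$
Also $\sigma L=O_P((m\ell)^{-1/2})$, and therefore $b_{ij}\le m^{-1/2}$ w.h.p.

The strategy $x^*$ solves the linear program defining $L_n^j$. By duality and complementary slackness, there are $\nu_l\ge0$ with
$$
a_{rj}-\sum_{l\ne j}\nu_l(b_{rl}-b_{rj})\ge L\quad\text{for all }r,
$$
with equality on $\mathrm{supp}(x^*)$. Since $a_{ij}<L$, we have $\nu\ne0$. Put $\sigma'=1/\sum_l\nu_l$ and $\bar b=\sigma'\sum_l\nu_lb^l$. Then
$$
\bar b_r\le b_{rj}+\sigma'(a_{rj}-L),\quad\text{with equality for }r\in\mathrm{supp}(x^*).\tag{17}
$$
Taking $r=i$ and using $\bar b_i\ge0$ and (16) gives $\sigma'\le\sigma$ and $\bar b_i\le m^{-1/2}$. For the other rows, (17) then gives $\bar b_r\le z_r=b_{rj}+\sigma a_{rj}$. So $\bar b$ meets the hypotheses of Lemma 5.

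That lemma concerns a fixed entry, whereas $(i,j)$ is random. However, the event in the lemma is independent of $(a_{ij},b_{ij})$. By (5), the probability that it fails for some entry with $\lambda_*$-score at most $st_*$ is at most $s^2\cdot o(1)$. Our entry has score $O_P(t_*)$, so
$$
\sum_{r\in R}\big(\bar b_r-\min(z_r,1/2)\big)^2=o_P(\ell).\tag{18}
$$
The same argument lets us apply the law of large numbers to the two counts of rows $r\ne i$ below.

There are $(1+o_P(1))\lambda/32$ rows with $b_{rj}\le1/4$ and $1/8\le\sigma a_{rj}\le1/4$. On each of them $z_r\le1/2$, and (17) gives $z_r-\bar b_r\ge(1-\sigma'/\sigma)/8$. By (18), $\sigma'/\sigma\to1$ in probability.

Finally, fix $\varepsilon\in(0,1/4)$. For $r\in\mathrm{supp}(x^*)\setminus\{i\}$, equality in (17) gives
$$
1\ge\bar b_r\ge(\sigma'/\sigma)z_r-\sigma L .
$$
So w.h.p. every such row belongs to $R$ and satisfies $\bar b_r\ge z_r-\varepsilon$. Those with $z_r>1/2+2\varepsilon$ each contribute at least $\varepsilon^2$ to (18), so there are $o_P(\ell)$ of them. The total number of rows with $z_r\le1/2+2\varepsilon$ is
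$$
(1+o_P(1))\frac\lambda2\Big(\frac12+2\varepsilon\Big)^2=(1+o_P(1))(1+4\varepsilon)^2k_* .
$$
Since $\varepsilon$ is arbitrary, $|\mathrm{supp}(x^*)|\le(1+o_P(1))k_*$. Together with the lower bound, this proves Theorem 2. ∎
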